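# Identifying Additive and Multiplicative Volatility Responses to Price Jumps Under Latent Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volatility is high after price jumps. Jumps may raise volatility, or volatility and unobserved factors may raise the jump intensity. This article shows that these explanations can be separated without instruments. We assume that the responses to individual jumps add up, in volatility or in its logarithm, and that their laws do not depend on the latent factors. The jump-free part of volatility and the positive jump intensity may be arbitrarily dependent. The intensity may also react to earlier jumps in any way, provided the reaction takes some positive time and the log intensity is pathwise integrable. Nonrandom responses are then identified if the jump-free part has one exponential moment on the scale on which responses add. If the jump-free part and the responses have all exponential moments, the entire law of a random response path is identified. Under further regularity conditions we also cover an immediate linear reaction of the intensity. Counterexamples show that neither moment condition can be dropped. In a two-day model with a nonrandom response and a bounded exponential moment, the minimax rate from $T$ independent episodes is $1/\log\log T$.

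KEY WORDS: Causal inference; Cox process; Identification; Ill-posed problems; Laplace transform; Stochastic volatility.

## 1. INTRODUCTION

A log price is commonly modeled as an Itô semimartingale,

$$dX_t=\alpha_t\,dt+\sqrt{V_t}\,dW_t+dJ_t, \tag{1}$$

with drift $\alpha_t$, spot variance $V_t$, Brownian motion $W_t$, and jump component $J_t$. As the sampling interval shrinks, the data reveal both the jumps and the path of $V$. One can therefore ask what a price jump does to subsequent volatility.

Todorov and Tauchen (2012) studied this question by inverting realized Laplace transforms computed on days that follow large jumps. They found that the volatility density moves to the right after a jump and then returns slowly. They also warned that the finding has a second reading: a persistent state of high volatility could have produced the jump. Conditioning on past volatility does not remove the difficulty. An unobserved factor, such as the rate of news arrival, can drive both today's jump intensity and tomorrow's volatility.

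This article gives conditions under which the causal response is nevertheless identified. We write $Y=V$ or $Y=\log V$ as a background process plus one response path for each jump. We do not model the dependence between the background and the jump intensity. They need not be stationary, Markov, or driven by finitely many factors. Under the moment and intensity conditions of Section 2, we identify nonrandom response functions, the full law of random response paths, and the drift response in a square-root model with given mean-reversion and diffusion coefficients.

The idea is easiest to see for a single count. Suppose that $Y=Y^0+hN$, where $N$ is Poisson with mean $\lambda>0$ given the latent pair $(Y^0,\lambda)$. Then

$$\mathbb E\big[e^{uY}s^N\big]=\mathbb E\big[e^{uY^0-\lambda}\exp(s\lambda e^{uh})\big].$$

As a function of $s$, this is the Laplace transform of a measure carried by the ray $e^{uh}\mathbb R_+$. Confounding changes the measure, but it cannot change the ray. If two values $h\ne h'$ explained the same data, their rays would point in opposite directions when $\operatorname{Im}u=\pi/(h-h')$. The measure would then vanish, and so would $\mathbb E[e^{uY^0-\lambda}]$, along a whole segment. A Laplace transform cannot do this. In continuous time every jump time has its own ray, and we recover a single ray by passing to the geometric mean of the intensity.

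The distinction between true and apparent contagion goes back at least to Feller (1943). Hawkes (1971) observed that self-excitation and a latent intensity can have the same second-order properties, and Jung and Lee (2026) developed this observation for several event streams. The preprint "When Is a Hawkes Process a Cox Process?" (2026) shows that the equivalence is exact for an exponential kernel. These results concern the effect of events on later events. Tests for common jumps (Jacod and Todorov 2010) do concern volatility, but they address only the instantaneous response.

In causal inference, Abbring and van den Berg (2003) identify effects from the timing of events, using proportional hazards with time-invariant unobserved factors. Structural nested models (Robins 1994; Lok 2008) allow general dynamics, but rely on randomization or on the absence of unmeasured confounding. We borrow from them the device of removing later effects first. Wang and Blei (2019) proposed learning a confounder from many conditionally independent causes, and D'Amour (2019) showed that this does not identify effects in general. The closest classical analogue of our result is the theorem of Reiersøl (1950), in which Gaussian measurement error identifies a slope unless the latent regressor is Gaussian. Here the Poisson variation of the jumps around their intensity plays the role of the measurement error.

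Section 2 states the assumptions and the identification theorems. Section 3 shows what happens when the assumptions fail. Section 4 determines the worst-case precision of estimation. Section 5 concludes, and the proofs are in the Appendix.

## 2. MAIN RESULTS

### 2.1 Setup and Definitions

Fix a window $[0,H]$. We study an almost surely finite set of price jumps, for example those exceeding a threshold. Jump $i$ is recorded as $x_i=(\tau_i,z_i)$, where $\tau_i\in(0,H]$ is its time and $z_i$ is a label, such as its size or sign. Labels lie in a Borel set $E\subset\mathbb R$ with a finite measure $\nu$, and we write $dx=d\tau\,\nu(dz)$.

The *data* are the jump record and the path of $Y$, where $Y=V$ or $Y=\log V$. Paths are càdlàg, and we identify paths that agree on $[0,H)$. All probability spaces are standard Borel.

**Assumption A.** We have

$$Y_t=Y^0_t+\sum_i\xi_i(t),\qquad \xi_i(t)=0\ \text{ for }t<\tau_i. \tag{2}$$

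The entire path of $Y^0$ is measurable with respect to a $\sigma$-field $\mathcal G_0$ of exogenous variables.

The background $Y^0$ is the path that would have occurred without the jumps, and $\xi_i$ is the response to jump $i$. The field $\mathcal G_0$ may contain the whole paths of any number of latent factors, the Brownian motion $W$, and everything that happened before time zero. In particular, leverage is allowed. Let $\mathcal G_t$ be generated by $\mathcal G_0$ and the pairs $(x_i,\xi_i)$ with $\tau_i\le t$.

**Assumption B.** One of the following holds.

**B1** (Delayed reaction). There is a partition $0=t_0<\dots<t_q=H$ with the following property. Given $\mathcal G_{t_j}$, the pairs $(x_i,\xi_i)$ with $\tau_i\in(t_j,t_{j+1}]$ form a Poisson process with mean measure $\lambda(x)\,dx\,P_x(d\xi)$. On this block, $\lambda$ is $\mathcal G_{t_j}$-measurable, and the probability kernel $P_x$ is a function of the data $O_j$ observed up to $t_j$. Almost surely, $\lambda$ and $\log\lambda$ are $dx$-integrable.

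**B2** (Immediate linear reaction). The set $E$ is finite and $\nu$ is counting measure. Each jump draws a pair $(\zeta_i,\eta_i)$ of paths from a law that depends only on its label, independently of $\mathcal G_0$ and of the past. Its response is $\xi_i(t)=\zeta_i(t-\tau_i)$ for $t\ge\tau_i$, with law denoted by $P_x$. Given $\mathcal G_0$ and the past jumps and draws, the intensity is

$$\lambda(t,z)=\lambda^0(t,z)+\sum_{\tau_i<t}\eta_i(t-\tau_i,z).$$

Here $\lambda^0$ is $\mathcal G_0$-measurable, positive, and continuous, and $\mathbb E\exp(c\sup\lambda^0)<\infty$ for some $c>0$. The paths $\eta_i$ are nonnegative, $\sup\eta_i$ has all moments, and $\eta_i(0,z_i)$ is a constant $b_{z_i}$ determined by the label.

Assumption B1 covers any dependence of the intensity on the exogenous variables. It also covers any dependence on past volatility and past jumps that acts with a fixed positive delay. The delay may be unknown and arbitrarily short. The response may depend on the time and label of the jump and, with the same delay, on the observed history. The model without feedback, in which $Y=Y^0$ and the intensity depends on current volatility, satisfies B1 with one block.

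Assumption B2 needs no delay. It includes Hawkes intensities with a latent baseline. It also includes the affine specification in which the intensity is a latent factor plus a multiple of $V_{t-}$.

An *explanation* is a model satisfying Assumptions A and B. Two explanations are *equivalent* if they give the same law to the data. Primes denote the second explanation. Refining a partition preserves B1, so two explanations satisfying B1 can be given a common partition. Statements about $P_x$ under B1 hold almost surely in the observed history.

For a step function $\theta$, write $\langle y\rangle=\int_0^H\theta(t)y(t)\,dt$. Let $\mathbb E_x$ denote expectation over the draw attached to a jump at $x=(\tau,z)$, and define

$$\varphi_x(u)=\mathbb E_x\exp\big(u\langle\xi\rangle-m\big). \tag{3}$$

Under B1 we set $m=0$, so that $\varphi_x$ is the Laplace transform of the response. Under B2 we set $m=\sum_{z'}\int_0^{H-\tau}\eta(r,z')\,dr$.

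**Assumption C.** For every $u$ in a nonempty open interval $U$, both $\mathbb Ee^{u\langle Y^0\rangle}$ and $\mathbb E_xe^{u\langle\xi\rangle}$ are finite. Under B2, the latter is bounded in $x$.

The interval need not contain zero. If the background, the responses, and $\theta$ are nonnegative, Assumption C always holds with $U=(-\infty,0)$.

### 2.2 Identification Through Complex Laplace Transforms

The first theorem restricts how two equivalent explanations can differ.

**Theorem 1.** Consider two equivalent explanations, the first of which satisfies Assumption C.

(a) Suppose that both satisfy B1. Take a block $(t_j,t_{j+1}]$ such that $P_x=P'_x$ for almost every $x$ in all later blocks. Then, for almost every $x$ in this block, $\varphi'_x$ is finite on $U$ and the meromorphic function $\varphi_x/\varphi'_x$ satisfies

$$\frac{\varphi_x(u)}{\varphi'_x(u)}\notin(-\infty,0]\cup\{\infty\}\qquad\text{whenever }\operatorname{Re}u\in U. \tag{4}$$

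(b) Suppose that both satisfy B2 and Assumption C, with the same $U$. Then (4) holds for every $x$ with $0<\tau<H$.

Part (a) always applies to the last block. It imposes no moment condition on either intensity or on the second explanation. The restriction (4) says that the phases of the two transforms never differ by as much as $\pi$. This is often enough to force equality.

**Theorem 2.** Consider two equivalent explanations that both satisfy B1 or both satisfy B2. The moment conditions below are required of the first explanation under B1, and of both, uniformly in $x$, under B2. Then $P_x=P'_x$ for almost every $x$ in each of the following cases.

(a) *Nonrandom responses.* Both $P_x$ and $P'_x$ are point masses, and $\sup_t\mathbb Ee^{pY^0_t}<\infty$ for some $p\ne0$.

(b) *Random responses of any form.* For every real $u$, both $\sup_t\mathbb Ee^{uY^0_t}$ and $\sup_t\mathbb E_xe^{u\xi(t)}$ are finite. Under B2, $\eta$ and $\eta'$ are nonrandom given the label.

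(c) *Square-root responses.* We have $Y=V$ and both backgrounds are nonnegative. For common constants $\kappa\ge0$ and $\sigma>0$, the responses start from zero and solve

$$d\xi(t)=\big(k(t,x)-\kappa\xi(t)\big)\,dt+\sigma\sqrt{\xi(t)}\,dB_t. \tag{5}$$

Here $k(\cdot,x)\ge0$ is integrable, vanishes before $\tau$, and is replaced by $k'$ in the second explanation. Under B2, each $\eta(\cdot,z')$ is a nonrandom multiple of $\zeta$, and likewise in the second explanation. In this case $k=k'$ almost everywhere.

Under B1, the law of $Y^0_t$, $t<H$, is also the same in both explanations in all three cases.

The moment condition in (a) is automatic when $Y=V$ and $V^0\ge0$. That special case can also be obtained by comparing lower endpoints of conditional supports. When $Y=\log V$ there is typically no endpoint, and the condition asks only for one power moment of the background volatility $V^0$. Thus $V^0$ may have Pareto tails, so that the tails of $Y^0$ are heavier than those of a Poisson count.

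Part (b) applies to multiplicative responses when $V^0$ has all positive and negative power moments. Stationary lognormal and inverse-Gaussian backgrounds are examples. Under B1, no competing response law of any kind fits the data. The result covers the dependence of the response on the sign and size of the jump, and the joint law of the response across horizons.

Independent square-root processes with the same $\kappa$ and $\sigma$ add up to another such process (Shiga and Watanabe 1973). Part (c) therefore covers a square-root volatility with a latent nonnegative drift factor, in which each price jump raises the drift by $k$.

Under B1, the background is recovered from the identity

$$\mathbb Ee^{u\langle Y^0\rangle}=\mathbb E\Big[e^{u\langle Y\rangle}\prod_i\varphi_{x_i}(u)^{-1}\Big],\qquad u\in U. \tag{6}$$

Inverting this weighted transform gives the law of locally averaged volatility, or log volatility, in the absence of the jumps. It is the causal counterpart of the transforms inverted by Todorov and Tauchen (2012).

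Theorem 1 is informative outside the three cases as well. Suppose that $U\supset(-p,p)$ in part (a). Then $\log(\varphi_x/\varphi'_x)$ maps a strip of width $2p$ into a strip of width $2\pi$ and fixes the origin. The Schwarz lemma shows that the two mean responses $\mathbb E_x\langle\xi\rangle$ on that block differ by at most $\pi/p$.

## 3. LIMITS OF IDENTIFICATION

We now use a *two-day model*. There is one label, $H=2$, and $V=1$ on $[0,1)$. On the first day, jumps arrive at a latent constant rate $\lambda>0$, and $N$ denotes their number. Each response starts at time 1 and then stays constant. On $[1,2]$ the process $Y$ takes the constant value

$$Y=Y^0+\xi_1+\dots+\xi_N.$$

Second-day jumps arrive at unit rate and have no response. This model satisfies B1 with one block. If we take a fixed jump size, $\alpha=0$, and an independent $W$, the law of $(Y,N)$ determines the law of the whole price path.

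The exponential moment in Theorem 2(a) cannot be replaced by a stretched exponential moment.

**Theorem 3.** Let $Y=\log V$, $0<\gamma<1$, and $h\ne0$. There are two equivalent two-day models, one with $\xi_i=h$ and one with $\xi_i=0$, such that $\mathbb E\exp(|Y^0|^\gamma)<\infty$ in both.

Three shorter examples address the other conditions. In the first two, $\lambda$ and $G$ are independent Gamma variables with shape $a$ and unit scale.

*Example 1 (Moments on a half-line do not suffice for random responses).* Let $Y=V$ and $Y^0=G$, and let the $\xi_i$ be standard exponential. Then

$$\mathbb E\big[e^{uY}s^N\big]=(1-u)^{-a}\Big(2-\frac{s}{1-u}\Big)^{-a}=(2-2u-s)^{-a}.$$

The same transform results from $Y^0=2\lambda$ and $\xi_i=0$. In one model jumps raise volatility and there is no confounding. In the other, the latent rate fixes volatility and jumps have no effect. This is the classical Gamma–Poisson conjugacy.

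*Example 2 (The phase bound $\pi$ is sharp).* Let $Y=\log V$ and $Y^0=G-2\lambda$, again with standard exponential responses. The joint transform is $(2-2u^2-s)^{-a}$, which is even in $u$. Reversing the signs of the background and the responses therefore gives an equivalent explanation. The ratio in (4) is $(1+u)/(1-u)$, and its phase takes every value in $(-\pi,\pi)$ on the imaginary axis.

*Example 3 (Some restriction on the intensity is needed).* Let $Y=\log V$, $\lambda=1$, and $\xi_i=1$, with $Y^0$ standard normal. Given $Y$, every value of $N$ has positive probability and the jump times are uniform. The first-day jumps therefore have an intensity that depends on time, on $Y$, and on the number of jumps so far. If arbitrary immediate reactions were allowed, we could declare $Y$ exogenous and the response zero.

## 4. ESTIMATION

Consider the two-day model with $Y=\log V$ and $\xi_i=h$. Let $\mathcal P_K$ be the set of laws of $(Y,N)$ generated by models with

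$$|h|\le K,\qquad \mathbb Ee^{|Y^0|}\le K,\qquad \mathbb P(K^{-1}\le\lambda\le K)\ge K^{-1}.$$

The dependence between $Y^0$ and $\lambda$ is unrestricted. By Theorem 2(a), $h=h(P)$ is a function of the law $P$. Define

$$d(P,P')=\sup_{n\ge0,\ y\in\mathbb R}\Big|\int\min\{1,(Y-y)^+\}\,1_{\{N=n\}}\,d(P-P')\Big|.$$

Given the empirical law $\widehat P$ of $T$ independent episodes and a level $\alpha\in(0,1)$, set

$$\widehat{\mathcal H}=\Big\{h(P):P\in\mathcal P_K,\ d(P,\widehat P)\le\sqrt{2\log(2/\alpha)/T}\Big\}.$$

**Theorem 4.** (a) There are constants $C,\varepsilon_0>0$, depending only on $K$, such that for $P,P'\in\mathcal P_K$,

$$d(P,P')\le\varepsilon\le\varepsilon_0\quad\Longrightarrow\quad|h(P)-h(P')|\le\frac{C}{\log\log(1/\varepsilon)}. \tag{7}$$

The set $\widehat{\mathcal H}$ contains the true response with probability at least $1-\alpha$ for every $T$. Its diameter is $O(1/\log\log T)$, uniformly over samples.

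(b) For all sufficiently large $K$, there is $c>0$ such that

$$\liminf_{T\to\infty}\ \inf_{\widehat h}\ \sup_{P\in\mathcal P_K}P^{\otimes T}\Big(|\widehat h-h(P)|\ge\frac{c}{\log\log T}\Big)\ge\frac12.$$

The lower bound also holds for a continuous record of the price constructed in Section 3. The upper bound survives preliminary estimation from discrete prices. If proxies in each episode satisfy $\mathbb E(|\widehat Y-Y|\wedge1)+\mathbb P(\widehat N\ne N)\le T^{-\iota}$ for some $\iota>0$, their law is within $T^{-\iota}$ of $P$ in the distance $d$. Enlarging the radius of $\widehat{\mathcal H}$ by this amount preserves both its coverage and its rate.

The hypothesis of no feedback can thus be tested consistently. Over the full class, however, no procedure estimates the size of the response at even a logarithmic rate.

## 5. CONCLUSION

When responses add up on a known scale and their laws do not depend on latent factors, the randomness of jump arrivals separates feedback from confounding. Under Assumption B, one exponential moment suffices for nonrandom responses, and the conditions of Theorem 2(b) identify the law of a random response.

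The results have three limitations. They identify the direct response of volatility to each jump, and make no claim about the effect of a jump on later jumps. The counterexamples use responses that begin on the next day, so they leave open whether time-invariant responses permit weaker moment conditions. Finally, the estimation rate is established only for the two-day model. That rate shows that precise causal estimates require more structure than identification does.

## APPENDIX: PROOFS

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 A Lemma on Moments

**Lemma 1.** Let $Q$ and $Q'$ be nonzero finite measures carrying real variables $(Z,R)$ and $(Z',R')$, with $R,R'>0$. Let $U$ be an open interval. Suppose that for each $u\in U$ there is $c>0$ with

$$\int e^{uZ+cR}\,dQ+\int e^{uZ'+cR'}\,dQ'<\infty.$$

Put $M_n(u)=\int e^{uZ}R^n\,dQ$, and define $M'_n$ likewise. If $w(u)^nM_n(u)=M'_n(u)$ for all $n\ge0$ and $u\in U$, then $w$ extends holomorphically to $\{\operatorname{Re}u\in U\}$ and takes no value in $(-\infty,0]$ there.

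*Proof.* The functions $M_n$ and $M'_n$ are holomorphic on the strip and positive on $U$. Hence $w=M'_1/M_1$ extends meromorphically, and the identities extend with it. If $w$ is constant, it is positive and we are done.

Otherwise $w$ is an open map into the Riemann sphere. If it takes a value in $(-\infty,0]\cup\{\infty\}$, it takes every value in some interval of negative numbers. So $w(u)<0$ for uncountably many $u$.

Fix such a $u$. The image of $e^{uZ}Q$ under $w(u)R$ is a complex measure on $(-\infty,0)$. The image of $e^{uZ'}Q'$ under $R'$ is a complex measure on $(0,\infty)$. Both have an exponential moment, so their Fourier transforms are holomorphic near the real axis. Their moments agree, so the measures are equal. Since they are carried by disjoint sets, both vanish, and $M_0(u)=0$.

This is a contradiction, because $M_0$ has at most countably many zeros. □

### A.2 Proof of Theorem 1

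**Part (a).** Let $B=(t_j,t_{j+1}]\times E$, and put

$$\Lambda=\int_B\lambda\,dx,\qquad Z=\langle Y^0\rangle+\sum_{\tau_i\le t_j}\langle\xi_i\rangle.$$

Both variables are $\mathcal G_{t_j}$-measurable.

*Step 1: An observable transform.* Given the past and the jump locations in a block, the responses in that block are independent with laws $P_{x_i}$. Therefore, for each block and each $u\in U$,

$$\mathbb E\Big[\prod_{t_l<\tau_i\le t_{l+1}}\frac{e^{u\langle\xi_i\rangle}}{\varphi_{x_i}(u)}\ \Big|\ \mathcal G_{t_l}\Big]=1. \tag{A.1}$$

Successive conditioning gives (6). It also gives

$$\mathbb E\Big[e^{uZ}\prod_{\tau_i\le t_j}\varphi_{x_i}(u)^{-1}\Big]=\mathbb Ee^{u\langle Y^0\rangle}<\infty.$$

The product is a positive function of $O_j$. Hence $\mathbb E[e^{uZ}\mid O_j]<\infty$ almost surely. By convexity this holds for all $u\in U$ at once.

From now on we fix a value of $O_j$ outside a null set and work with the conditional laws. The conditional law of the data is the same in both explanations. Let $Q=e^{-\Lambda}\,\mathbb P(\,\cdot\mid O_j)$, and define $Q'$ likewise.

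For a measurable $f\ge0$ on $B$, consider

$$e^{u\langle Y\rangle}\prod_{x_i\in B}f(x_i)\prod_{\tau_i>t_{j+1}}\varphi_{x_i}(u)^{-1}.$$

This is a nonnegative function of the data. The kernels agree on later blocks, so (A.1) removes those blocks from its expectation in both explanations. The Poisson generating functional on $B$ then gives

$$\int e^{uZ}\exp\Big(\int_Bf\varphi_x(u)\lambda\,dx\Big)dQ=\int e^{uZ'}\exp\Big(\int_Bf\varphi'_x(u)\lambda'\,dx\Big)dQ'. \tag{A.2}$$

Taking $f(x)=1/\varphi_x(u)$ yields

$$\int e^{uZ'}\exp\Big(\int_B\frac{\varphi'_x(u)}{\varphi_x(u)}\lambda'\,dx\Big)dQ'=\int e^{uZ+\Lambda}\,dQ=\mathbb E[e^{uZ}\mid O_j]<\infty. \tag{A.3}$$

Since $\lambda'>0$ almost everywhere, $\varphi'_x(u)$ is finite for almost every $x$. Using rational $u$ and convexity, we conclude that $\varphi'_x$ is finite on $U$ for almost every $x$.

*Step 2: The geometric mean.* Fix a nondegenerate compact interval $U_0\subset U$. Let $A\subset B$ have measure $|A|>0$, and suppose that $\log\varphi_x(u)$ and $\log\varphi'_x(u)$ are bounded on $A\times U_0$. Countably many such sets cover $B$ up to a null set.

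Fix $u\in U_0$. In (A.2), take $f=sf_0$, where $f_0\ge0$ is bounded and supported on $A$. By (A.3), both sides are finite for small $s\ge0$. Uniqueness of Laplace transforms shows that $\int f_0\varphi_x(u)\lambda\,dx$ has the same distribution under $e^{uZ}Q$ as its primed counterpart has under $e^{uZ'}Q'$. As $f_0$ is arbitrary, the random measures $\varphi_x(u)\lambda\,dx$ and $\varphi'_x(u)\lambda'\,dx$ on $A$ have the same distribution under these two finite measures.

The density of an absolutely continuous measure is a limit of ratios over refining partitions. Its geometric mean is therefore a measurable function of the measure. Put

$$R=\exp\Big(\frac1{|A|}\int_A\log\lambda\,dx\Big),\qquad \ell_x(u)=\log\frac{\varphi_x(u)}{\varphi'_x(u)},\qquad w(u)=\exp\Big(\frac1{|A|}\int_A\ell_x(u)\,dx\Big),$$

and define $R'$ from $\lambda'$. The geometric mean is multiplicative. Comparing its $n$th moments gives

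$$w(u)^n\int e^{uZ}R^n\,dQ=\int e^{uZ'}(R')^n\,dQ',\qquad u\in U_0.$$

By B1 and Jensen's inequality, $0<R\le|A|^{-1}\int_A\lambda\,dx$, and the same holds for $R'$. The ratio $\varphi'_x(u)/\varphi_x(u)$ is bounded below on $A$, so (A.3) supplies the exponential moments required by Lemma 1 on the interior of $U_0$.

*Step 3: From averages to points.* Let $\mathcal C$ be the set of real continuous functions on $U_0$ that extend from its interior to holomorphic functions on the strip above that interior, with imaginary part bounded by $\pi$ in absolute value. This set is convex. It is closed in $C(U_0)$ by Montel's theorem.

By Step 2 and Lemma 1, the average of $\ell_x$ over every subset of $A$ of positive measure lies in $\mathcal C$. A closed convex subset of a separable Banach space is a countable intersection of closed half-spaces. Hence $\ell_x\in\mathcal C$ for almost every $x\in A$.

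The imaginary part of the extension vanishes on the real interval, so the maximum principle gives $|\operatorname{Im}\ell_x|<\pi$. By analytic continuation, $\varphi_x/\varphi'_x=e^{\ell_x}$ on the strip. Exhausting $B$ by the sets $A$, and $U$ by the intervals $U_0$, proves (4).

**Part (b).** Fix $u\in U$ and a label $z$, and put $\Lambda^0=\int\lambda^0\,dx$. Consider the event that the window contains exactly $n$ jumps, all with label $z$. Weighted by $e^{u\langle Y\rangle}$, the density of their times $s_1<\dots<s_n$ is

$$\mathbb E\Big[e^{u\langle Y^0\rangle-\Lambda^0}\prod_{i=1}^n\Big(\lambda^0(s_i,z)+\sum_{l<i}\eta_l(s_i-s_l,z)\Big)e^{u\langle\zeta_i(\cdot-s_i)\rangle-m_i}\Big]. \tag{A.4}$$

Here the $(\zeta_i,\eta_i)$ are independent draws with label $z$, independent of $\mathcal G_0$. We set $\zeta_i=0$ at negative times, and $m_i$ is the quantity $m$ in (3) for a jump at $s_i$.

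The densities (A.4) of the two explanations agree almost everywhere. Let $(s_1,\dots,s_n)\to(\tau,\dots,\tau)$ through points of agreement. The integrand converges almost surely. Since $U$ is open, $ru\in U$ for some $r>1$. Hölder's inequality and the moment conditions in B2 then give uniform integrability. With $x=(\tau,z)$, the limit is

$$\varphi_x(u)^n\,\mathbb E\Big[e^{u\langle Y^0\rangle-\Lambda^0}\prod_{i=0}^{n-1}\big(\lambda^0(x)+ib_z\big)\Big].$$

Given $\mathcal G_0$, let $R$ be Gamma with shape $\lambda^0(x)/b_z$ and scale $b_z$. If $b_z=0$, let $R=\lambda^0(x)$. The last product equals $\mathbb E[R^n\mid\mathcal G_0]$. Moreover, $\mathbb E[e^{cR}\mid\mathcal G_0]\le e^{2c\lambda^0(x)}$ for small $c$.

By Hölder's inequality, Lemma 1 applies with $Z=\langle Y^0\rangle$, $Q=e^{-\Lambda^0}\mathbb P$, their primed counterparts, and $w=\varphi_x/\varphi'_x$. □

### A.3 Proof of Theorem 2

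We show that in each case (4), applied to countably many functions $\theta$, implies $P_x=P'_x$. Under B2 this completes the proof. Under B1 we apply it to the last block and then proceed backward through the blocks.

*(a)* Take $\theta=1_{[a,b]}$ with rational endpoints. By Jensen's inequality, Assumption C holds for $u$ strictly between $0$ and $p/(b-a)$. The ratio in (4) is a positive constant times $\exp(u\langle\xi-\xi'\rangle)$. It takes negative values on every vertical line unless $\langle\xi-\xi'\rangle=0$. Hence $\xi=\xi'$ by right continuity.

*(b)* By Jensen's inequality, Assumption C holds with $U=\mathbb R$ for every step function. The ratio in (4) is entire and omits $(-\infty,0]$. Its principal square root has positive real part, so it is constant by Liouville's theorem.

Since $m$ and $m'$ are nonrandom, evaluation at $u=0$ shows that $\langle\xi\rangle$ and $\langle\xi'\rangle$ have the same Laplace transform. This holds for all step functions with rational values and break points. The Cramér–Wold device and right continuity give $P_x=P'_x$.

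*(c)* Take $\theta=1_{[a,b]}$ with rational endpoints, and $U=(-\infty,0)$. The principal square root of the ratio in (4) has positive real part on the left half-plane and is real on $U$. Harnack's inequality gives

$$\log\varphi_x(-v)-\log\varphi'_x(-v)=O(\log v),\qquad v\to\infty. \tag{A.5}$$

We have $m=c_0\int_0^H\xi\,dt$ for a constant $c_0\ge0$, with $c_0=0$ under B1. Itô's formula gives $-\log\varphi_x(-v)=\int_0^Hk(t,x)\psi_v(t)\,dt$, where

$$-\dot\psi_v=v1_{[a,b]}+c_0-\kappa\psi_v-\tfrac12\sigma^2\psi_v^2,\qquad\psi_v(H)=0.$$

Comparison for this equation gives three bounds:

- $0\le\psi_v\le\sqrt{2(v+c_0)}/\sigma$ everywhere;
- $\psi_v(t)\le\sqrt{2c_0}/\sigma$ for $t>b$;
- $\psi_v(t)\le\sqrt{2c_0}/\sigma+2/(\sigma^2(a-t))$ for $t<a$.

On $(a,b)$, the solution approaches its positive equilibrium at a rate of order $\sqrt v$ as time runs backward. Thus $\psi_v(t)/\sqrt v\to\sqrt2/\sigma$ there. Dominated convergence yields

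$$-\frac{\log\varphi_x(-v)}{\sqrt v}\to\frac{\sqrt2}{\sigma}\int_a^bk(t,x)\,dt.$$

The same holds for $k'$. By (A.5) the two integrals agree. Hence $k=k'$ almost everywhere, and $P_x=P'_x$.

Finally, under B1, (6) shows that $\int_t^{t+\epsilon}Y^0_s\,ds$ has the same Laplace transform in both explanations on an open interval. It therefore has the same law. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ proves the last assertion. □

### A.4 Proofs of Theorem 3 and Theorem 4(b)

*A common construction.* Write $\widehat f(\omega)=\int e^{i\omega y}f(y)\,dy$. Let $p$ and $g$ be probability densities, with $\widehat g$ integrable. Let $\chi$ be real and integrable, and let $h>0$. Put

$$\Delta=\chi(\cdot+h)-\chi,\qquad r=3\Delta-p*\Delta.$$

Suppose that $|r|\le p$. Since $\int r=0$, the function $p_1=p-r$ is a probability density, and $p_1\le2p$.

Take the following independent objects: a standard exponential variable $\lambda$, a variable $S$ with density $g$, and unit-rate compound Poisson processes $\Pi$ and $\Pi_1$ with jump densities $p$ and $p_1$. The first model has background $S+h+\Pi(\lambda)$ and response $h$. The second has background $S+\Pi_1(\lambda)$ and response zero.

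Integrating over $\lambda$ shows that $\mathbb E[e^{i\omega Y}1_{\{N=n\}}]$ equals $\widehat gD^{-n-1}$ in the first model and $\widehat gD_1^{-n-1}$ in the second, where

$$D=(3-\widehat p)e^{-i\omega h},\qquad D_1=3-\widehat p_1.$$

We have $|D|,|D_1|\ge2$ and

$$D-D_1=(3-\widehat p)(e^{-i\omega h}-1)(1-\widehat\chi).$$

Therefore $|D^{-n-1}-D_1^{-n-1}|\le8(n+1)2^{-n-2}|1-\widehat\chi|$. Let $f_n$ and $f_{1,n}$ be the densities of $Y$ on $\{N=n\}$ in the two models. Fourier inversion gives

$$\sum_n\|f_n-f_{1,n}\|_\infty\le2\int|\widehat g|\,|1-\widehat\chi|\,d\omega. \tag{A.6}$$

*Proof of Theorem 3.* Choose $\gamma<\gamma_1<\gamma_2<1$. Let $\widehat\chi$ be a real even Gevrey function of order $1/\gamma_2$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Then $\chi$ and its derivative are $O(\exp(-c|y|^{\gamma_2}))$.

Take $g(y)\propto\chi(y/4)^2$. Its transform vanishes outside $[-1,1]$, so the right side of (A.6) is zero.

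Take $p(y)\propto\exp(-|y|^{\gamma_1})$. For $h\le1$ we have $|\Delta(y)|\le Ch\exp(-2|y|^{\gamma_1})$. Subadditivity of $|y|^{\gamma_1}$ gives $|r|\le Chp$. For small $h$, the two models are therefore well defined and equivalent.

The number of summands in $\Pi(\lambda)$ or $\Pi_1(\lambda)$ is geometric. By subadditivity again, both backgrounds satisfy $\mathbb E\exp(c|Y^0|^{\gamma_1})<\infty$ for small $c$. Multiplying $Y$ by a nonzero constant produces any prescribed $h\ne0$. The moment of order $\gamma$ in the statement remains finite because $\gamma<\gamma_1$. □

*Proof of Theorem 4(b).* Let $b(\omega)\propto\exp(-\cosh(\omega/6))$ be a probability density, and put $\check b(y)=\int e^{-i\omega y}b(\omega)\,d\omega$. The function $\check b$ is real. Shifting the contour by $8<3\pi$ shows that $\check b$ and its derivative are $O(e^{-8|y|})$.

Take $g\propto\check b^2$. Then $\widehat g\propto b*b$, so $|\widehat g(\omega)|\le C\exp(-\cosh(\omega/12))$.

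Let $\chi_0$ be a real Schwartz function with $0\le\widehat\chi_0\le1$ and $\widehat\chi_0=1$ on $[-2,2]$. Set

$$\Theta=24\log\log T,\qquad\chi(y)=\Theta\chi_0(\Theta y)\check b(y),\qquad p(y)\propto\frac{\Theta e^{-8|y|}}{1+\Theta^2y^2}.$$

For large $T$, the normalizing constant of $p$ is bounded above and below. The convolution formula for Cauchy densities gives $p*p\le Cp$. For $h\le1/\Theta$, the mean value theorem gives $|\Delta|\le Ch\Theta p$. Hence $|r|\le p$ when $h=c_1/\Theta$, for a small absolute constant $c_1>0$.

As $T\to\infty$, we have $\int(e^{|y|}-1)p\,dy\to0$, and the same holds for $p_1\le2p$. Thus $\mathbb Ee^{|Y^0|}$ is bounded by an absolute constant in both models. Both laws belong to $\mathcal P_K$ when $K$ and $T$ are large. Since $N$ is geometric, both also satisfy $\mathbb P(|Y|>y)\le Ce^{-y/2}$.

Next, $\widehat\chi=\widehat\chi_0(\cdot/\Theta)*b$ lies in $[0,1]$. For $|\omega|\le\Theta$, we have $1-\widehat\chi(\omega)\le\int_{|t|>\Theta}b(t)\,dt$. The right side of (A.6) is therefore at most

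$$C\exp(-e^{\Theta/12}/4)=C\exp(-(\log T)^2/4).$$

Splitting at $|y|=4\log T$ shows that the two laws are at total variation distance $O(T^{-2})$. Their $T$-fold products are at distance $O(T^{-1})$, while their responses differ by $c_1/\Theta$. Under at least one of them, any estimator errs by at least $c_1/(2\Theta)$ with probability at least $1/2-O(T^{-1})$. □

### A.5 Proof of Theorem 4(a)

Constants here depend only on $K$. Suppose that $d(P,P')\le\varepsilon$ and $\delta=h-h'\in(0,2K]$. Put $L=\log(1/\varepsilon)$ and $S_0=[1/4,1/2]$.

*Step 1: Approximate equality of moments.* For $u\in S_0$,

$$\int e^{uy}\min\{1,(Y-y)^+\}\,dy=\frac{1-e^{-u}}{u^2}\,e^{uY}.$$

Both laws satisfy $\mathbb P(Y>y,N=n)\le Ke^{Kn-y}$. Splitting the integral at $y=L$ shows that the two values of $\mathbb E[e^{uY}1_{\{N=n\}}]$ differ by at most $Ce^{Kn}\varepsilon^{1/2}$.

Define a signed measure on $(0,\infty)$ by

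$$\int f\,d\mu_u=\mathbb E\big[e^{uY^0-\lambda}f(e^{u\delta}\lambda)\big]-\mathbb E'\big[e^{uY^0-\lambda}f(\lambda)\big].$$

By the preceding bound, its $n$th moment is at most $n!\,C^{n+1}\varepsilon^{1/2}$ in absolute value. Its Laplace transform $\widetilde\mu_u(s)=\int e^{-sr}\mu_u(dr)$ is therefore $O(\varepsilon^{1/2})$ on a fixed disc around zero. It is also bounded by $2K$ on $\operatorname{Re}s>-e^{-K}$.

Map this half-plane onto the unit disc by $s\mapsto s/(s+2e^{-K})$. The three-circles theorem gives

$$|\widetilde\mu_u(i\omega)|\le C\exp\Big(-\frac{cL}{1+\omega^2}\Big),\qquad\omega\in\mathbb R. \tag{A.7}$$

*Step 2: A test function.* Let $M=L^{1/1024}$. On the Riemann surface of the logarithm, define

$$\Gamma(r)=\exp(-r^{1/15}-r^{-1/15}),\qquad\Psi(r)=\Gamma(r)\,\Phi(Mr^{1/4}),\qquad\Phi=\tfrac12\operatorname{erfc}.$$

For $|\arg r|\le5\pi$,

$$|\Gamma(r)|\le\exp\big(-\tfrac12|r|^{1/15}-\tfrac12|r|^{-1/15}\big).$$

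We also have $\Phi(w)+\Phi(-w)=1$, and $|\Phi(w)|\le e^{-\operatorname{Re}w^2}$ when $\operatorname{Re}w\ge0$. In particular, $|\Phi(w)|\le2e^{|w|^2}$ everywhere.

On $|\arg r|\le\pi/2$ we have $|\Psi|\le|\Gamma|$. Rotating the contour to the imaginary axis gives

$$\Big|\int_0^\infty e^{i\omega r}\Psi(r)\,dr\Big|\le C\exp(-c|\omega|^{1/16}),$$

uniformly in $M$. Use Fourier inversion and (A.7), splitting at $|\omega|=L^{1/4}$. The function $F(u)=\int\Psi\,d\mu_u$ then satisfies

$$|F(u)|\le C\exp(-cL^{1/64}),\qquad u\in S_0. \tag{A.8}$$

*Step 3: Continuation in $u$.* Consider the rectangle $\mathcal D=\{|\operatorname{Re}u|<1,\ |\operatorname{Im}u|<5\pi/\delta\}$. The expectations defining $F$ extend it holomorphically to $\mathcal D$. Since $-\lambda+CM^2\lambda^{1/2}\le CM^4$, we have $|F|\le Ce^{CM^4}$ there. The function

$$G(u)=\mathbb E\big[e^{uY^0-\lambda}\Gamma(e^{u\delta}\lambda)\big]$$

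is also holomorphic on $\mathcal D$, with $|G|\le K$.

Let $S_1=S_0+4\pi i/\delta$. The harmonic measure of either segment in $\mathcal D$, seen from any point of the other, is at least $\varrho=e^{-C/\delta}$. This follows from Harnack's inequality along a chain of $O(1/\delta)$ discs of fixed radius. By the two-constants theorem (Ransford 1995), if $f$ is holomorphic with $|f|\le A$ on $\mathcal D$ and $|f|\le aA$ on one segment, where $a\le1$, then $|f|\le a^\varrho A$ on the other. Thus (A.8) gives

$$|F|\le C\exp(CM^4-c\varrho L^{1/64})\quad\text{on }S_1. \tag{A.9}$$

*Step 4: Conclusion.* If $\arg r=4\pi$, then $r^{1/4}=-|r|^{1/4}$, and hence

$$|\Psi(r)-\Gamma(r)|\le\exp\big(-\tfrac12|r|^{-1/15}-M^2|r|^{1/2}\big)\le e^{-M^{1/5}/2}.$$

The last inequality follows by treating $|r|\le M^{-3}$ and $|r|>M^{-3}$ separately. The same bound holds for $|\Psi(r)|$ when $\arg r=0$. Consequently,

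$$|G-F|\le2Ke^{-M^{1/5}/2}\quad\text{on }S_1.$$

Suppose that $\varrho\ge M^{-1/10}$. For large $L$, (A.9) then gives $|G|\le Ce^{-M^{1/5}/2}$ on $S_1$. Applying the two-constants theorem to $G$ yields

$$G(1/2)\le Ce^{-M^{1/10}/2}.$$

On the other hand, the event $\{K^{-1}\le\lambda\le K,\ |Y^0|\le\log(2K^2)\}$ has probability at least $1/(2K)$. Therefore $G(1/2)\ge c$, a contradiction for large $L$.

We conclude that $e^{-C/\delta}<M^{-1/10}$. This gives $\delta\le C/\log L$, which is (7).

For the coverage statement, order the pairs $(N,Y)$ lexicographically. Each set $\{N=n,Y>y\}$ is an interval, and each test function defining $d$ is an average of indicators of such sets. Hence $d(\widehat P,P)$ is at most twice the Kolmogorov distance for this ordering. That distance exceeds $t$ with probability at most $2e^{-2Tt^2}$ (Massart 1990), which gives the coverage. The diameter bound follows from (7) and the triangle inequality. □
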